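\documentclass[11pt, oneside, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\orig}[1]{#1\textnormal{-}\mathcal A}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Short Proofs for the Strength of Aggregation Cuts\\ in Sign-pattern Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit aggregation cuts for \emph{sign-pattern} integer programs (IPs), in which no column of the constraint matrix has entries of both signs. Dey, Iroume and Wang proved that for these IPs the original 1-row closure is a 2-approximation of the aggregation closure, whereas the original 2-row closure can be arbitrarily weaker than the 2-aggregation closure. We give shorter, self-contained proofs of both statements. The first reduces to rounding down one coordinate. The second follows from an instance with three constraints and three variables, which is verified by one disjunction and six integer points. This instance also settles the case of three constraints, which their paper left open. In addition, we shorten the proof of their companion bound for covering IPs and improve its factor from $2.5$ to $2$.
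\end{abstract}

\section{Introduction}

In \cite{DIW}, Dey, Iroume and Wang asked how much is gained by aggregating the constraints of an integer program (IP) before generating cuts, when aggregation cannot cancel any variable. A \emph{$k$-row aggregation cut} is an inequality valid for the non-negative integer solutions of $k$ non-negative combinations of the constraints. Together, these cuts define the \emph{$k$-aggregation closure}. If the $k$ rows must be taken unchanged from the formulation, one obtains the weaker \emph{original $k$-row closure}.

Bodur et al.\ \cite{BDDMP} had shown that aggregation gains little for packing and covering IPs: a factor of at most $2$ when $k=1$. The paper \cite{DIW} extends this bound to \emph{sign-pattern IPs}, where each variable has one sign throughout the constraints. Its main result is that for $k=2$ no such bound exists. The instances used there have four constraints, and the case of three constraints is recorded as unknown \cite[Table 1]{DIW}. We are not aware of a later proof of these results or of an answer for three constraints. See \cite[Section 3]{DM} for a survey, and \cite{DGLZ,PPP} for later work on the polyhedrality of aggregation closures.

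We reprove all three theorems of \cite{DIW}, using nothing beyond elementary facts about convex hulls and vertices of polytopes. There are three simplifications.
\begin{enumerate}
\item The proof of the factor $2$ in \cite{DIW} combines LP duality, a description of the signs in the facets of the integer hull, and Meyer's theorem for rational polyhedra \cite{Meyer}. We instead write down points whose convex hull is the one-row relaxation and which have at most one fractional coordinate. This applies directly to irrational multipliers as well.
\item The two unbounded gaps in \cite{DIW} come from two separate families. For the main one, the aggregated IP is solved by eliminating a variable and analyzing four cases. We derive both gaps from one point and one cut. The cut is valid because no integer lies strictly between $0$ and $1$.
\item The covering factor $2.5$ in \cite{DIW} takes six cases and complementary slackness. We obtain the factor $2$ by cutting a unit square along a diagonal.
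\end{enumerate}

Several of the ideas are inherited. The reduction to a single aggregated relaxation is that of \cite{BDDMP}. So is the splitting of a point into its integer and fractional parts, and our packing bound is the argument of \cite[Proposition 6]{BDDMP} stated without an objective function. The plan of the counterexample is that of \cite{DIW}: one variable is bounded by large multiples of the others, and a fractional point is a midpoint of integer solutions for each pair of rows. What is new there is the instance. Our cut is a split cut \cite{CKS}, and the relation between split cuts and pairs of valid inequalities is studied by Basu and Jiang \cite{BJ}. Finally, doubling a fractional covering solution and decomposing it into integer solutions is a known technique; see Carr et al.\ \cite{CFLP}.

Section \ref{sec:def} fixes the notation and states the theorems, and Section \ref{sec:proofs} proves them.

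\section{Definitions and statement of results}\label{sec:def}

\subsection{Definitions}

We follow the notation of \cite{DIW}. Thus $[n]=\{1,\dots,n\}$, the unit vectors are $e_1,e_2,\dots$, and $\alpha S=\{\alpha x \mid x\in S\}$. The integer hull of a polyhedron $Q\subseteq\R^n$ is $Q^I=\conv(Q\cap\Z^n)$. The bounds $x\ge 0$ are never counted as constraints.

\subsubsection{Sign-pattern IPs}

\begin{definition}
Let $A\in\R^{m\times n}$ and $b\in\R^m_+$ satisfy $A_{ij}\le b_i$ for all $i\in[m]$ and $j\in[n]$. The set $\{x\in\R^n_+\mid Ax\le b\}$ is a \emph{sign-pattern polyhedron} if every column of $A$ is non-negative or non-positive, and a \emph{packing polyhedron} if $A\ge0$. If $A\ge 0$, the set $\{x\in\R^n_+\mid Ax\ge b\}$ is a \emph{covering polyhedron}.
\end{definition}

The condition $A_{ij}\le b_i$ is a standing assumption of \cite{DIW} for all three classes, and it is preserved under non-negative combinations of rows. That paper also assumes rational data, which we do not need.

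\begin{definition}
Let $V\subseteq U\subseteq\R^n_+$ and $\alpha\ge1$. In the sign-pattern and packing cases, $U$ is an \emph{$\alpha$-approximation} of $V$ if $U\subseteq\alpha V$. In the covering case the requirement is $U\subseteq\frac1\alpha V$.
\end{definition}

\subsubsection{Closures}

\begin{definition}
Let $P=\{x\in\R^n_+\mid Ax\le b\}$ have $m$ constraints. For row vectors $\lambda_1,\dots,\lambda_k\in\R^m_+$, put
\[
P(\lambda_1,\dots,\lambda_k)=\{x\in\R^n_+\mid \lambda_\ell Ax\le\lambda_\ell b\ \ \forall \ell\in[k]\},
\]
and write $P^I(\lambda_1,\dots,\lambda_k)$ for its integer hull. The \emph{$k$-aggregation closure} and, for $k\le m$, the \emph{original $k$-row closure} are
\[
\A_k(P)=\bigcap_{\lambda_1,\dots,\lambda_k\in\R^m_+}P^I(\lambda_1,\dots,\lambda_k),
\qquad
\orig{k}(P)=\bigcap_{i_1<\dots<i_k}P^I(e_{i_1},\dots,e_{i_k}).
\]
The \emph{aggregation closure} is $\A(P)=\A_1(P)$. For covering polyhedra the inequalities are reversed.
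\end{definition}

By definition, $P^I\subseteq\A_k(P)\subseteq\orig{k}(P)\subseteq P$.

\subsection{Statement of results}

The theorems are numbered as in \cite{DIW}, and each implies its counterpart there. The first concerns cuts from one row.

\begin{theorem}\label{thm:one}
Every sign-pattern polyhedron $P$ satisfies $\orig1(P)\subseteq P\subseteq2\A(P)$.
\end{theorem}

The second compares one aggregated row with two.

\begin{theorem}\label{thm:two}
For every $m\ge2$ and $\alpha>1$, there is a rational sign-pattern polyhedron $P$ with $m$ constraints such that $\A(P)\not\subseteq\alpha\A_2(P)$. On the other hand, $\A(P)\subseteq P\subseteq3\A_2(P)$ for packing polyhedra, and $\A(P)\subseteq P\subseteq\frac12\A_2(P)$ for covering polyhedra.
\end{theorem}

The third is the main result. It compares two original rows with two aggregated rows.

\begin{theorem}\label{thm:three}
For every $m\ge3$ and $\alpha>1$, there is a rational sign-pattern polyhedron $P\subseteq\R^m_+$ with $m$ constraints such that $\orig2(P)\not\subseteq\alpha\A_2(P)$. On the other hand, $\orig2(P)\subseteq3\A_2(P)$ for packing polyhedra, and $\orig2(P)\subseteq\frac12\A_2(P)$ for covering polyhedra.
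\end{theorem}

The family in \cite{DIW} has $m=4$. The value $m=3$ is the smallest possible, since both closures equal $P^I$ when $m=2$.

\begin{remark}
A covering polyhedron satisfies $1.25P\subseteq P$. Hence $2P\subseteq\A_2(P)$ gives $2.5P\subseteq\A_2(P)$, and the covering statements of \cite{DIW} follow from ours.
\end{remark}

Table \ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{Approximation factors. The entry $\infty$ means that no finite factor exists. Bold entries improve on \cite{DIW}, whose values are in brackets.}
\label{tab:summary}
\smallskip
\begin{tabular}{lccc}
\hline
 & Packing & Covering & Sign-pattern\\
\hline
$\orig1$ versus $\A$ & $2$ \cite{BDDMP} & $2$ \cite{BDDMP} & $2$\\
$\A$ versus $\A_2$ & $3$ & $\mathbf 2$ \ $[2.5]$ & $\infty$ if $m\ge2$\\
$\orig2$ versus $\A_2$ & $3$ & $\mathbf 2$ \ $[2.5]$ & $\infty$ if $m\ge\mathbf 3$ \ $[m\ge4]$\\
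\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

We repeatedly use that a sum of $r$ points of a convex set $K$ lies in $rK$.

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proposition}\label{prop:row}
Let $Q=\{x\in\R^n_+\mid ax\le\beta\}$, where $\beta\ge0$ and $a_j\le\beta$ for all $j$. Then $Q\subseteq2Q^I$.
\end{proposition}

\begin{proof}
Let $S=\{j\mid a_j>0\}$ and $Y=\{y\in\R^n_+\mid y_j=0\ \forall j\in S\}$, so that $Y\subseteq Q$. For $y\in Y$, the points of $Q$ that agree with $y$ outside $S$ form the simplex with vertices
\begin{equation}\label{eq:vertices}
y\qquad\text{and}\qquad y+\frac{\beta-ay}{a_j}\,e_j\quad(j\in S).
\end{equation}
These vertices are affine functions of $y$, and $Y$ is the convex hull of its integer points. So $Q$ is the convex hull of the points \eqref{eq:vertices} with $y\in Y\cap\Z^n$.

Such a point $w$ has at most one fractional coordinate, and that coordinate belongs to $S$. Therefore $\lfloor w\rfloor\in Q$, and $w=\lfloor w\rfloor+te_j$ for some $j\in[n]$ and $t\in[0,1)$. Since $0,e_j\in Q$, both summands lie in $Q^I$. Hence $w\in2Q^I$.
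\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $x\in P$. For every $\lambda\in\R^m_+$, Proposition \ref{prop:row} applies to $P(\lambda)$ and gives $x/2\in P^I(\lambda)$. Thus $x/2\in\A(P)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

The following data serve for both Theorem \ref{thm:two} and Theorem \ref{thm:three}. Given $\alpha>1$, fix an integer $M\ge4\alpha$ and consider the inequalities
\begin{align}
x_1&\le1+M(2x_2+x_3),\label{eq:left}\\
x_1&\le1+M(1+x_3).\label{eq:right}
\end{align}
Define a linear function $c$ and a point $p$ by
\[
c(x)=x_1-Mx_2-Mx_3,\qquad p=\left(1+2M,\ \tfrac12,\ 1\right).
\]
Then $p$ satisfies \eqref{eq:left} and \eqref{eq:right} with equality, and $c(p)=1+M/2>2\alpha$. When there are more than three variables, all displayed points are extended by zeros.

\begin{proposition}\label{prop:cut}
If \eqref{eq:left} and \eqref{eq:right} are non-negative combinations of the constraints of $P$, then $c(x)\le\alpha$ for all $x\in\alpha\A_2(P)$.
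\end{proposition}

\begin{proof}
The two inequalities read
\[
c(x)\le1+Mx_2\qquad\text{and}\qquad c(x)\le1+M(1-x_2).
\]
If $x_2$ is an integer, then $x_2\le0$ or $1-x_2\le0$. So $c(x)\le1$ holds for their integer solutions, and hence on $\A_2(P)$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm:two}]
Let $P\subseteq\R^{m+1}_+$ be defined by \eqref{eq:left}, \eqref{eq:right} and, if $m>2$, the filler constraints $x_j\le1$ for $4\le j\le m+1$. This is a sign-pattern polyhedron containing $p$, so $p/2\in\A(P)$ by Theorem \ref{thm:one}. Since $c(p/2)>\alpha$, Proposition \ref{prop:cut} gives $p/2\notin\alpha\A_2(P)$.
\end{proof}

The second part rests on a rounding statement for two constraints.

\begin{proposition}\label{prop:tworows}
A packing polyhedron $Q$ with two constraints satisfies $Q\subseteq3Q^I$. A covering polyhedron $Q$ with two constraints satisfies $2Q\subseteq Q^I$.
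\end{proposition}

\begin{proof}
Put $R=Q$ in the packing case and $R=2Q$ in the covering case. Every point of $R$ lies in a polytope $R\cap(u+[0,1]^n)$ with $u\in\Z^n_+$. At a vertex of this polytope, at least $n-2$ coordinates are at a bound of the cube. By convexity, it is therefore enough to treat points $w\in R$ of the form
\[
w=v+se_i+te_j,\qquad v\in\Z^n_+,\quad s,t\in[0,1).
\]

\emph{Packing.} The points $v,0,e_i,e_j$ belong to $Q$. So each of the three summands of $w$ lies in $Q^I$, and $w\in3Q^I$.

\emph{Covering.} Write $Q=\{x\in\R^n_+\mid Ax\ge b\}$. Then $Aw\ge2b$, and every column of $A$ lies between $0$ and $b$. Each of the points
\[
v+e_i,\qquad v+e_j,\qquad v+e_i+e_j
\]
dominates $w-e_j$ or $w-e_i$, and so belongs to $Q$. If $s+t\ge1$, then $w$ is in the convex hull of these three points. If $s+t<1$, then $Av\ge(2-s-t)b\ge b$, so $v\in Q$ as well, and $w\in\conv\{v,\,v+e_i,\,v+e_j\}$. In both cases $w\in Q^I$.
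\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{thm:two}]
Let $x\in P$, and apply Proposition \ref{prop:tworows} to every $P(\lambda_1,\lambda_2)$. It gives $x/3\in\A_2(P)$ in the packing case and $2x\in\A_2(P)$ in the covering case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

We keep \eqref{eq:left} and replace \eqref{eq:right} by two constraints of which it is the average.

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $P\subseteq\R^m_+$ be defined by
\begin{align}
x_1&\le1+M(2x_2+x_3),\label{eq:r1}\\
x_1&\le1+2Mx_3,\label{eq:r2}\\
x_1&\le1+2M\label{eq:r3}
\end{align}
and, if $m>3$, the filler constraints $x_j\le1$ for $4\le j\le m$. In the form $Ax\le b$, columns $2$ and $3$ are non-positive, all other entries of $A$ are $0$ or $1$, and every $b_i\ge1$. So $P$ is a sign-pattern polyhedron.

Constraint \eqref{eq:r1} is \eqref{eq:left}, and the average of \eqref{eq:r2} and \eqref{eq:r3} is \eqref{eq:right}. Since $c(p)>\alpha$, Proposition \ref{prop:cut} gives $p\notin\alpha\A_2(P)$.

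Any choice of two constraints omits one of \eqref{eq:r1}--\eqref{eq:r3}. In each line below, both integer points satisfy all constraints other than the omitted one, and their midpoint is $p=(1+2M,\frac12,1)$.
\begin{center}
\begin{tabular}{cll}
\hline
Omitted constraint & First point & Second point\\
\hline
\eqref{eq:r1} & $(1+2M,\,0,\,1)$ & $(1+2M,\,1,\,1)$\\
\eqref{eq:r2} & $(1+2M,\,0,\,2)$ & $(1+2M,\,1,\,0)$\\
\eqref{eq:r3} & $(1,\,0,\,0)$ & $(1+4M,\,1,\,2)$\\
\hline
\end{tabular}
\end{center}
Hence $p\in\orig2(P)$, which proves the first part. The second part follows from $\orig2(P)\subseteq P$ and Theorem \ref{thm:two}.
\end{proof}

\end{document}
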